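# Sharp iteration bounds for nonconvex optimization via majorization–minimization with convex surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex–nonconvex majorization–minimization rests on the expectation that closer convex upper bounds give faster convergence. We determine how much can be gained in the worst case. Call a surrogate tight if it exceeds the objective by at most a fixed multiple of the squared distance to the current iterate. For objectives with bounded derivatives of orders two to four, we construct tight convex surrogates that reach an ε-stationary point in $O(\varepsilon^{-4/3})$ iterations, whereas tight quadratic surrogates may need order $\varepsilon^{-2}$. No tight convex surrogates improve the exponent 4/3, even if they are built with full knowledge of the objective and all its derivatives are bounded. For least squares with a nonsmooth concave penalty and a general regularization matrix, the optimal order for tight convex surrogates is $\varepsilon^{-2}$ everywhere beyond the convexity threshold. Without tightness it is $\varepsilon^{-1}$, provided the regularization matrix has a null vector that the forward matrix does not annihilate. This last bound counts iterations, not total work.

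**Keywords** nonconvex optimization · majorization–minimization · convex–nonconvex strategy · iteration complexity · hyperbolic polynomials

## 1 Introduction

We study how many iterations a majorization–minimization (MM) method needs to find an approximately stationary point of a nonconvex function $\mathcal J:\mathbb R^n\to\mathbb R$ when all its surrogates must be convex. The motivating problem is

$$\min_{x\in\mathbb R^n}\mathcal J(x),\qquad \mathcal J(x):=\frac12\|Ax-b\|^2+\mu\sum_i\phi\big((Lx)_i\big),\tag{1}$$

where $A$ and $L$ are matrices, $\mu>0$, and $\phi$ is a nonconvex penalty.

Classical MM methods for (1) replace $\phi$ by a parabola or by a multiple of the absolute value. Lanza, Morigi, Selesnick and Sgallari [15] observed that only the total surrogate needs to be convex. Their convex–nonconvex method (CNC-MM) keeps part of the concavity of $\phi$ and so lies closer to $\mathcal J$. They expected faster convergence, and their denoising experiment took 8 outer iterations, against 94 for reweighted $\ell_1$. Their analysis shows that the objective decreases and that the steps are square summable.

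This raises the question of how fast MM can be with the best possible convex surrogates. We allow surrogates that are nonseparable, depend on the whole history, and use complete knowledge of $\mathcal J$. Oracle lower bounds do not apply in this setting, so any obstruction has to be geometric.

Let $\Delta\ge\mathcal J(x^{(0)})-\inf\mathcal J$. A surrogate at $x$ is *$M$-tight* if it exceeds $\mathcal J$ by at most $\frac M2\|\cdot-x\|^2$, where $M$ is fixed independently of the tolerance $\varepsilon$. Reweighted $\ell_1$, CNC-MM and every convex surrogate closer than these are tight. Our results are the following.

a) If the derivatives of $\mathcal J$ of orders two to four are bounded, explicit tight convex surrogates reach an ε-stationary point in $O(\Delta\varepsilon^{-4/3})$ iterations, in any dimension. Each is computed from three derivatives at the current iterate with $O(\log(1/\varepsilon))$ Newton steps (Theorem 1).

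b) For small $\varepsilon$ there is a function of two variables, with all derivatives bounded by one, on which all tight convex surrogates need $\Omega(\Delta\varepsilon^{-4/3})$ iterations. All tight quadratic surrogates need $\Omega(\Delta\varepsilon^{-2})$ on the same function (Theorem 3).

c) For (1) with any of the nonsmooth penalties of [15] and general $L$, the optimal order for tight convex surrogates is $\Delta\varepsilon^{-2}$, however slightly the convexity threshold is exceeded (Theorems 2 and 4).

d) For the same model with $\ker L\not\subset\ker A$, the optimal order over all convex surrogates is $\Delta^{1/2}\varepsilon^{-1}$ (Theorems 2 and 4). On some instances, loose surrogates therefore need quadratically fewer iterations than every tight choice. We do not claim that they save arithmetic.

Section 2 fixes the classes of surrogates and objectives. Sections 3 and 4 construct the surrogates for smooth objectives. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 concludes, and two technical proofs are in the Appendix.

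### 1.1 Related work

The standard bound for MM on nonconvex objectives is $O(\varepsilon^{-2})$ [14], and it is sharp for the difference-of-convex algorithm [1]. Tightness holds for the majorizing first-order surrogates of Mairal [17]. A different relaxation, in which surrogates need not touch the objective, is studied in [20].

Regularized Taylor models of degree $p$, which are generally nonconvex, give $O(\varepsilon^{-(p+1)/p})$ iterations [5, 18]. This is optimal in the oracle model [8]. He and Zhang [10] match the third-order rate up to a logarithm with proximal Newton methods. Sum-of-squares models [2, 22] and the semidefinite cubic models of [6] have tractable subproblems, with nonconvex bounds of order $\varepsilon^{-2}$ [6, 22]. The exponent 4/3 is thus familiar. What is new here is that convex global majorants attain it, and that for tight ones no further smoothness improves it.

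Several ingredients come from elsewhere. We use the sup-convolution of [16] and Güler's self-concordance argument for hyperbolic polynomials [9]. Running a convex method until it exposes nonconvexity is an idea of [7]. Local minima of cubics are computed by other means in [3, 11]. That convex surrogates cannot cross barriers underlies the capture theorem of [12]. The closest precedent for our lower bounds is Jarre's count of the segments in a descent path for the Chebyshev–Rosenbrock function [13].

## 2 Convex surrogates

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors. A point $x$ is *ε-stationary* if the Clarke subdifferential $\partial\mathcal J(x)$ contains a vector of norm at most $\varepsilon$.

**Definition 1** A *convex surrogate* of $\mathcal J$ at $x$ is a convex function $S:\mathbb R^n\to\mathbb R$ with $S\ge\mathcal J$ and $S(x)=\mathcal J(x)$. It is *$M$-tight* if

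$$S(y)\le\mathcal J(y)+\frac M2\|y-x\|^2\qquad\forall y\in\mathbb R^n.\tag{2}$$

In an *MM sequence*, each $x^{(k+1)}$ minimizes a convex surrogate at $x^{(k)}$. The sequence is $M$-tight if all these surrogates are.

Every surrogate constructed below also has a unique minimizer and has the same directional derivatives as $\mathcal J$ at $x$. It is therefore a tangent majorant in the sense of [15].

**Lemma 1** *Let $x^+$ minimize a convex surrogate $S$ at $x$. Then $\mathcal J\le\mathcal J(x)$ on the segment $[x,x^+]$. If $S$ is $M$-tight, then $\mathcal J(x^+)\le\mathcal J(y)+\frac M2\|y-x\|^2$ for all $y$.*

*Proof* On the segment, $\mathcal J\le S\le S(x)=\mathcal J(x)$. Also $\mathcal J(x^+)\le S(x^+)\le S(y)$. ∎

We consider two classes of objectives.

H1) $\mathcal J\in C^4(\mathbb R^n)$ is bounded below, and $\|D^j\mathcal J\|\le\Lambda_j$ everywhere for $j=2,3,4$, with $\Lambda_j>0$.

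H2) $\mathcal J$ has the form (1) with $L\ne0$. The penalty $\phi$ is even and continuous, and it is $C^2$, increasing and concave on $(0,\infty)$. Moreover $\phi(0)=0$, $\phi'(0^+)=1$ and $\inf_{t>0}\phi''(t)=-a$, with $0<a<\infty$.

Hypothesis H2) covers the penalties of [15]. Under H2), $\phi(t)+at^2/2$ is convex, so

$$\mathcal J-\tfrac12Q\ \text{ is convex},\qquad Q(d):=\|Ad\|^2-\mu a\|Ld\|^2.\tag{3}$$

In particular, $\mathcal J+\frac\lambda2\|\cdot\|^2$ is convex for $\lambda:=\mu a\|L\|^2$. When $A=I$ and $\|L\|=1$, the convexity threshold of [15] is $\mu a=1$.

The penalty majorants at a point $v$ in reweighted $\ell_1$ and in CNC-MM are concave in $|t|$ and tangent to $\phi$ at $|v|$. They are therefore bounded above by

$$\phi(v)+\phi'(|v|)(|t|-|v|)\le\phi(t)+\frac a2(t-v)^2,$$

with the right derivative used at $v=0$. Hence both methods are $\lambda$-tight.

## 3 Majorization by hulls of two paraboloids

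In this section and the next we assume H1) and put

$$K:=2\Lambda_2,\qquad G:=16\Lambda_4+\frac{48\Lambda_3^2}{\Lambda_2},\qquad F(z):=\max_y\Big\{\mathcal J(y)-\frac K2\|y-z\|^2\Big\}.$$

Thus $F(z)$ is the lowest height at which a paraboloid of curvature $K$ centered at $z$ majorizes $\mathcal J$. We first show that $F$ is as smooth as $\mathcal J$. We then turn descending segments of $F$ into tight convex surrogates.

**Lemma 2** *The function $F$ is $C^4$, and everywhere*

$$\mathcal J\le F,\quad\|\nabla\mathcal J\|\le\tfrac32\|\nabla F\|,\quad\|D^2F\|\le K,\quad\|D^3F\|\le8\Lambda_3,\quad\|D^4F\|\le G.$$

*If $g=\nabla\mathcal J(x)$, $z=x-g/K$ and $R=(I-\nabla^2\mathcal J(x)/K)^{-1}$, then*

$$\begin{gathered}F(z)=\mathcal J(x)-\frac{\|g\|^2}{2K},\qquad\nabla F(z)=g,\qquad\nabla^2F(z)=K(R-I),\\ D^3F(z)[u,v,w]=D^3\mathcal J(x)[Ru,Rv,Rw].\end{gathered}\tag{4}$$

*Proof* The function maximized in the definition of $F(z)$ is strongly concave. Its maximizer $x$ is the unique solution of $z=x-\nabla\mathcal J(x)/K$. By the inverse function theorem, $z\mapsto x$ is $C^3$ with derivative $R$, whose eigenvalues lie in $[2/3,2]$. We have $\nabla F(z)=K(x-z)$, and the derivative of $R$ with respect to $z$ in direction $u$ is $K^{-1}R\,D^3\mathcal J(x)[Ru]\,R$. This gives (4) and the bounds of orders two and three. One more differentiation gives

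$$\|D^4F\|\le16\Lambda_4+3\cdot4\Lambda_3\cdot\frac{8\Lambda_3}K=G.$$

Taking $y=z$ shows $\mathcal J\le F$. Finally, $\|\nabla\mathcal J(z)\|\le\|g\|+\Lambda_2\|x-z\|=\frac32\|g\|$. ∎

**Proposition 1** *Let $z=x-\nabla\mathcal J(x)/K$. Suppose that $d\in\mathbb R^n$ and $\eta>0$ satisfy $F(z+td)\le F(z)-t\eta$ for $0\le t\le1$. Then*

$$S(y):=F(z)+\min_{0\le t\le1}\Big\{\frac K2\|y-z-td\|^2-t\eta\Big\}\tag{5}$$

*is a $3\Lambda_2$-tight convex surrogate of $\mathcal J$ at $x$, and its unique minimizer is $z+d$.*

*Proof* The expression in braces is jointly convex in $(y,t)$, so $S$ is convex. For each $t$ we have $\mathcal J(y)\le F(z+td)+\frac K2\|y-z-td\|^2$, so $\mathcal J\le S$. Taking $t=0$ and using (4) gives

$$S(y)\le\mathcal J(x)+\langle\nabla\mathcal J(x),y-x\rangle+\frac K2\|y-x\|^2\le\mathcal J(y)+\frac{3\Lambda_2}2\|y-x\|^2.$$

This proves tightness and $S(x)=\mathcal J(x)$. The minimum value $F(z)-\eta$ is attained only for $t=1$ and $y=z+d$. ∎

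## 4 Computing the surrogate

We find a descending segment of $F$ from a cubic model. Let $q=q_1+q_2+q_3$ be a polynomial on $\mathbb R^n$, with $q_j$ homogeneous of degree $j$. Call $u\ne0$ a *descent ray* if $q(tu)\le0$ for all $t\ge0$. Call $y$ *visible* if $q(ty)<0$ for all $0<t\le1$. On $\{q<0\}$ define $B:=-\log(-q)$.

The next lemma shows that, in the absence of descent rays, minimizing $q$ over the visible points is a convex problem.

**Lemma 3** *Let $V$ be a subspace that contains a visible point and no descent ray. Then the set $\Omega$ of visible points of $V$ is bounded, convex and open in $V$. The restriction of $B$ to $\Omega$ tends to $+\infty$ at the boundary, and for $0\ne v\in V$ it satisfies*

$$D^2B[v]^2>0,\qquad\big|D^3B[v]^3\big|\le2\big(D^2B[v]^2\big)^{3/2}.\tag{6}$$

*Proof* If $0\ne u\in V$ and $q_1(u)=0$, then $q_2(u)>0$, since otherwise one of $\pm u$ would be a descent ray. Hence visible points satisfy $q_1<0$.

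For a unit vector $u\in V$ with $q_1(u)\le0$, put $\pi_u(t)=q_1(u)+q_2(u)t+q_3(u)t^2$. This polynomial is positive at some $t>0$, so it has a least nonnegative root $t^*(u)$. We claim that $\pi_u'(t^*(u))>0$. For $q_1(u)=0$ this was just shown. For $q_1(u)<0$, a double root would make $\pi_u$ nonpositive everywhere, and the claim follows.

By the implicit function theorem, $t^*$ is continuous on the closed hemisphere $\{q_1\le0\}$. It vanishes on the equator. Consequently

$$\Omega=\{tu:\ u\in V,\ \|u\|=1,\ q_1(u)<0,\ 0<t<t^*(u)\}$$

is bounded, open and connected, and $q=0$ on its boundary.

Fix $y\in\Omega$ and $0\neq v\in V$. The line $y+\mathbb Rv$ meets the boundary on both sides of $y$. So $t\mapsto q(y+tv)$ has two distinct real roots. Its degree is at most three, so all its roots $t_i$ are real. From $B(y+tv)=B(y)-\sum_i\log(1-t/t_i)$ we get $D^2B[v]^2=\sum_it_i^{-2}$ and $D^3B[v]^3=2\sum_it_i^{-3}$. These imply (6).

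It remains to show that $\Omega$ is convex. The pairs $(y,y')$ with $[y,y']\subset\Omega$ form a nonempty open subset of $\Omega\times\Omega$. On each such segment $B\le\max\{B(y),B(y')\}$, and the sublevel sets of $B$ in $\Omega$ are compact. So this subset is also closed, and by connectedness it is all of $\Omega\times\Omega$. ∎

Lemma 3 says that $B$ is self-concordant on $\Omega$. We use the following standard facts about such functions [19, Sect. 4.1]. Let $v=-\nabla^2B(y)^{-1}\nabla B(y)$, $\nu(y)=(D^2B(y)[v]^2)^{1/2}$ and $y^+=y+v/(1+\nu(y))$. Then

$$y^+\in\Omega,\qquad B(y^+)\le B(y)-\nu(y)+\log(1+\nu(y)),\qquad\nu(y^+)\le2\nu(y)^2.\tag{7}$$

A vector $u\ne0$ is a descent ray exactly when $q_1(u)\le0$, $q_3(u)\le0$, and either $q_2(u)\le0$ or $q_2(u)^2\le4q_1(u)q_3(u)$. In a subspace of dimension at most three, this is a semialgebraic problem of fixed size. Cylindrical decomposition solves it with a bounded number of operations [4]. Here and below we count real arithmetic, comparisons and root extraction for univariate polynomials of bounded degree as operations.

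**Proposition 2** *Let $g=\nabla q(0)$ and $0<\delta\le\|g\|$, and suppose $\|\nabla^2q\|\le H$ on the ball of radius $r$ about the origin. One can compute $s$ with $\|s\|\le r$ such that*

$$q(ts)\le0\quad\forall t\in[0,1],\qquad\text{and either }\ \|s\|=r\ \text{ or }\ \|\nabla q(s)\|\le\delta.\tag{8}$$

*This takes $O(\log(2+Hr/\delta))$ Newton steps of $O(n^3)$ operations each.*

*Proof* If $\|g\|\ge Hr$, take $s=-rg/\|g\|$. Otherwise $y_0=-g/H$ is visible and $q(y_0)\le-\|g\|^2/(2H)$. Put $v_{-1}=0$ and repeat the following steps for $j=0,1,\dots$

1. If $\|y_j\|\ge r$, return $ry_j/\|y_j\|$. Otherwise, if $\|\nabla q(y_j)\|\le\delta$, return $y_j$.
2. Let $P_j$ be the Hessian of $B$ in $\mathbb R^n$ at $y_j$. If $P_j\succ0$, put $v_j=-P_j^{-1}\nabla B(y_j)$. Otherwise choose $v_j\ne0$ with $v_j^TP_jv_j\le0$.
3. If $V_j=\operatorname{span}\{y_j,v_j,v_{j-1}\}$ contains a descent ray $u$, return $ru/\|u\|$.
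4. Put $\nu_j=(v_j^TP_jv_j)^{1/2}$ and $y_{j+1}=y_j+v_j/(1+\nu_j)$.

Suppose $y_j$ is visible and step 4 is reached. Then Lemma 3 applies to $V_j$, which excludes the second alternative of step 2. Since $v_j\in V_j$, it is also the Newton direction of the restriction of $B$ to $V_j$. By (7), $y_{j+1}$ is visible and $B$ decreases by at least $\nu_j-\log(1+\nu_j)$. By induction, any returned point satisfies (8). For $j\ge1$, the space $V_j$ also contains $y_{j-1}$ and $v_{j-1}$, so (7) gives $\nu_j\le2\nu_{j-1}^2$.

Inside the ball, $|q|\le2Hr^2$. Hence $B(y_0)-B(y_j)\le2\log(2Hr/\delta)$ as long as $\|y_j\|<r$. Only logarithmically many steps can therefore have $\nu_j\ge1/4$. Once $\nu_j<1/4$, it is at least halved at each step.

Finally, $\nabla B=\nabla q/|q|$ and $\nabla^2B=\nabla^2q/|q|+\nabla B\,\nabla B^T$. At $y_j$ we get

$$\|\nabla B\|^2\le\nu_j^2\|P_j\|\le\nu_j^2\big(H/|q|+\|\nabla B\|^2\big).$$

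For $\nu_j\le1/2$ this yields $\|\nabla q(y_j)\|\le2Hr\nu_j$. As step 1 did not return, $\nu_j>\delta/(2Hr)$. So the number of halvings is also logarithmic. ∎

The complete method follows. Its work lies in the majorization step, since the minimization step is explicit.

> **Algorithm 1** MM with convex surrogates under H1)
>
> **inputs:** $x^{(0)}\in\mathbb R^n$ and $0<\varepsilon\le6(K^3/G)^{1/2}$
>
> **parameters:** $r=(\varepsilon/(6G))^{1/3}$ and $\gamma=Gr^2$, so that $\gamma r=\varepsilon/6$ and $\gamma\le K$
>
> **for** $k=0,1,\dots$, while $g:=\nabla\mathcal J(x^{(k)})$ satisfies $\|g\|>\varepsilon$:
>
> *Majorization step*
> 1. Put $z=x^{(k)}-g/K$ and $q(s)=\sum_{j=1}^3\frac1{j!}D^jF(z)[s]^j+\frac\gamma2\|s\|^2$, using (4).
> 2. Compute $s$ by Proposition 2 with $H=3K$ and $\delta=\gamma r$.
> 3. Put $\theta=\min\{\gamma/(8K^2),\ \gamma r/(K\|g\|)\}$. Form (5) with $d=s-\theta g$ and $\eta=\theta\|g\|^2/2$.
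>
> *Minimization step*
>
> 4. Put $x^{(k+1)}=z+d$.

## 5 Convergence analysis

We begin with smooth objectives.

**Theorem 1** *Under H1), and for $0<\varepsilon\le6(K^3/G)^{1/2}$, Algorithm 1 generates a $3\Lambda_2$-tight MM sequence. It reaches an ε-stationary point after at most*

$$88\,G^{1/3}\Delta\,\varepsilon^{-4/3}+1$$

*iterations. Each iteration uses one evaluation of the first three derivatives of $\mathcal J$ and $O(n^3\log(2+K/\gamma))$ operations.*

*Proof* Since $r^2=\gamma/G\le K^2/(96\Lambda_3^2)$, we have $\|\nabla^2q\|\le K+\gamma+8\Lambda_3r\le3K$ on the ball of radius $r$. So Proposition 2 applies. The derivatives of $q$ at a point are obtained from (4) in $O(n^3)$ operations, which gives the stated cost.

For $\|y\|\le r$, Taylor's theorem and $\gamma=Gr^2$ give

$$F(z+y)\le F(z)+q(y)-\frac\gamma4\|y\|^2,\qquad\|\nabla F(z+y)\|\le\|\nabla q(y)\|+\frac76\gamma r.\tag{9}$$

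Let $0\le t\le1$. By (8), (9) and the $K$-Lipschitz continuity of $\nabla F$,

$$\begin{aligned}F(z+td)&\le F(z+ts)-t\theta\langle\nabla F(z+ts),g\rangle+\tfrac K2t^2\theta^2\|g\|^2\\&\le F(z)-\tfrac\gamma4t^2\|s\|^2-t\theta\|g\|^2+K\theta t^2\|s\|\|g\|+\tfrac K2t^2\theta^2\|g\|^2.\end{aligned}$$

The choice of $\theta$ gives $K\theta\|s\|\|g\|\le\frac\gamma8\|s\|^2+\frac\theta4\|g\|^2$ and $K\theta\le1/8$. Therefore

$$F(z+td)\le F(z)-\frac\gamma8t^2\|s\|^2-t\eta.\tag{10}$$

By Proposition 1, the step is a $3\Lambda_2$-tight MM step.

If $\|s\|=r$, then (10) and Lemma 2 give

$$\mathcal J(x^{(k+1)})\le F(z+d)\le\mathcal J(x^{(k)})-\frac{\gamma r^2}8=\mathcal J(x^{(k)})-\frac{\varepsilon r}{48}.$$

This happens at most $48\Delta/(\varepsilon r)\le88\,G^{1/3}\Delta\varepsilon^{-4/3}$ times. Otherwise $\|\nabla q(s)\|\le\gamma r$, and

$$\|\nabla\mathcal J(x^{(k+1)})\|\le\tfrac32\big(\|\nabla F(z+s)\|+K\theta\|g\|\big)\le\tfrac32\cdot\tfrac{19}6\gamma r<\varepsilon,$$

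so the algorithm stops. ∎

Theorem 1 covers (1) with a smooth penalty such as $\log(1+t^2)$. In that case $\Lambda_3$ and $\Lambda_4$ do not involve $A$, and $G$ decreases as $\Lambda_2$ grows. For given $\Delta$, the iteration bound is therefore uniform in $A$, with no rank condition.

We now turn to the nonsmooth model. The following lemma shows that the convexity condition is needed only along the step taken.

**Lemma 4** *Assume H2). If $\mathcal J(x')<\mathcal J(x)$ and $Q(x'-x)>0$, then $x'$ is the unique minimizer of some convex surrogate at $x$.*

*Proof* Put $d=x'-x$. Since $Q(d)>0$, the quadratic form $Q+C\operatorname{dist}(\cdot,\mathbb Rd)^2$ is positive definite for large $C$. By (3), the function $S_1=\mathcal J+\frac C2\operatorname{dist}(\cdot,x+\mathbb Rd)^2$ is then convex. It majorizes $\mathcal J$ and agrees with it at $x$ and $x'$. Choose $\eta>0$ with $\mathcal J(x')+\eta\|d\|<\mathcal J(x)$, and put

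$$S=\max\{S_1,\ \mathcal J(x')+\eta\|\cdot-x'\|\}.$$

Then $S=S_1$ near $x$, $S(x')=\mathcal J(x')$, and $S>\mathcal J(x')$ at every other point. ∎

**Theorem 2** *Assume H2), and let $\lambda=\mu a\|L\|^2$.*

1. *For $M>\lambda$, some $M$-tight MM sequence reaches an ε-stationary point within $2M\Delta\varepsilon^{-2}+1$ iterations.*
2. *If $\ker L\not\subset\ker A$, some MM sequence does so within $8\sqrt{\lambda\Delta}/\varepsilon+3$ iterations.*

*Proof* Part 1 is the classical proximal estimate. Let $y_0=x^{(0)}$, and let $y_{j+1}$ minimize $\mathcal J+\frac M2\|\cdot-y_j\|^2$. With $D_j=\mathcal J(y_0)-\mathcal J(y_j)$, we have

$$M(y_j-y_{j+1})\in\partial\mathcal J(y_{j+1}),\qquad D_{j+1}-D_j\ge\frac M2\|y_{j+1}-y_j\|^2.\tag{11}$$

Thus $\mathcal J$ decreases by more than $\varepsilon^2/(2M)$ unless $y_{j+1}$ is ε-stationary.

For part 2, we follow this sequence while holding back half of the decrease, which makes longer steps possible. Take $M=4\lambda$, and let $y_m$ be the first ε-stationary iterate. We may assume $m\ge1$. By (11), $D_0<\dots<D_m$.

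Choose $v$ with $Lv=0$ and $\|Av\|=1$, and put $\tau(x)=\langle Ax-b,Av\rangle$. Then $\tau(x+tv)=\tau(x)+t$, and $\mathcal J-\tau^2/2$ is constant along $v$. The line $y_j+\mathbb Rv$ therefore contains points $x_j^\pm$ with

$$\tau(x_j^\pm)=\pm\sqrt{\tau(y_j)^2+D_j},\qquad\mathcal J(x_j^\pm)=\mathcal J(y_0)-D_j/2.$$

One of $x_0^\pm$ is $x^{(0)}$. For $i<j\le m$ and $d=x_j^\mp-x_i^\pm$, we have $\|Ad\|\ge|\langle Ad,Av\rangle|\ge\sqrt{D_j}$ and $Ld=L(y_j-y_i)$. By Lemma 4, the move from $x_i^\pm$ to $x_j^\mp$ is an MM step whenever

$$D_j>\lambda\|y_j-y_i\|^2.\tag{12}$$

By (11), condition (12) holds for $j=i+1$. For $i<j<m$, each intervening proximal step is longer than $\varepsilon/M$, so (11) gives

$$\|y_j-y_i\|\le\frac2\varepsilon(D_j-D_i)\le\frac4\varepsilon\sqrt{D_j}\big(\sqrt{D_j}-\sqrt{D_i}\big).$$

In this case (12) holds if $\sqrt{D_j}-\sqrt{D_i}<\varepsilon/(4\sqrt\lambda)$.

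Group the indices below $m$ by the integer part of $4\sqrt{\lambda D_j}/\varepsilon$. There are at most $4\sqrt{\lambda\Delta}/\varepsilon+1$ groups. One step crosses a group, and one more reaches the next index. We thus arrive at one of $x_m^\pm$. A final step along $v$, allowed by Lemma 4, reaches $y_m$. ∎

The kernel condition holds for total variation denoising, where $v$ is a constant signal. The construction in part 2 computes the whole proximal sequence. Its role is to show what convex surrogates can achieve in a given number of iterations.

## 6 Worst-case examples

All our lower bounds come from one curved valley with a gently sloping floor. For $n\ge2$ and $\beta\ge1$, put

$$w(x)=\big(2\sin x_2-\sin x_1,\ \sqrt\beta x_3,\dots,\sqrt\beta x_n\big),\qquad W=\tfrac12\|w\|^2,\qquad\mathcal T=\{W\le\tfrac18,\ |x_2|\le\tfrac\pi2\}.$$

Expanding the square gives

$$W=\tfrac54-\tfrac14\cos2x_1-\cos2x_2+\cos(x_1+x_2)-\cos(x_1-x_2)+\tfrac\beta2\sum_{i\ge3}x_i^2.\tag{13}$$

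If $W\le1/8$, then $|\sin x_2|\le3/4$. Hence a path that starts in $\mathcal T$ and keeps $W\le1/8$ stays in $\mathcal T$. On $\mathcal T$ we have $2\cos x_2>1$, and

$$\|x\|\le|x_1|+1,\qquad\|\nabla W\|^2\ge2W,\qquad\langle\nabla W,e\rangle=0,\tag{14}$$

where $e=e(x)$ is the unit vector along $(2\cos x_2,\cos x_1,0,\dots,0)$. Its first component is at least $1/\sqrt2$.

**Lemma 5** *There are $c_0>0$, $\ell_0\in(0,\frac14]$ and $h_0\in(0,\frac1{24}]$, depending only on $n$ and $\beta$, such that for every $x\in\mathcal T$:*

1. *if $|\sin x_1|\ge1/2$, each segment of length $\ell\le\ell_0$ starting at $x$ contains a point with $W\ge c_0\ell^4$;*
2. *each segment of length $\ell_0$ starting at $x$ contains a point with $W\ge3h_0$.*

See the Appendix for the proof. On a floor of slope $\kappa$, a step of length $\ell$ gains about $\kappa\ell$ and must clear a wall of height about $\ell^4$. This suggests $\ell\lesssim\kappa^{1/3}$. Longer steps are possible from points high on the wall, and tightness is what prevents the iterates from staying there.

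**Proposition 3** *Fix $n$, $\beta$ and $M$. There are $c>0$ and $\kappa_0\in(0,1)$ with the following property. Let $0<\kappa\le\kappa_0$ and $X\ge2\pi$, and let $\mathcal J-W$ be $\kappa$-Lipschitz on $\mathcal D=\{\|x\|\le X+3\}$. For an MM sequence with $x^{(0)}=0$, let $N\le\infty$ be the first index with $|x_1^{(N)}|\ge X$.*

1. *If the sequence is $M$-tight, then $N\ge cX\kappa^{-1/3}$.*
2. *If it is $M$-tight and its surrogates are quadratic, then $N\ge cX/\kappa$.*
3. *If $\kappa(X+3)\le h_0$, then $N\ge X$ without any tightness assumption.*

*In each case $x^{(k)}\in\mathcal T$ for all $k<N$.*

*Proof* Let $\Lambda\ge1$ bound $\|\nabla^2W\|$ on $\mathbb R^n$ and $\|\nabla W\|$ on $\mathcal T$. Put $M'=M+\Lambda$ and $\kappa_0=h_0/(4M')$. Write $\mathcal J_k=\mathcal J(x^{(k)})$, $H_k=W(x^{(k)})$ and $\ell_k'=\|x^{(k+1)}-x^{(k)}\|$.

We first show by induction that $x^{(k)}\in\mathcal T\cap\mathcal D$ and $H_k\le h_0$ up to index $N$. Suppose this holds for some $k<N$. A point of the next segment at distance $t\le\ell_0$ from $x^{(k)}$ lies in $\mathcal D$. By Lemma 1 it satisfies

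$$W\le H_k+\kappa t\le2h_0.\tag{15}$$

Part 2 of Lemma 5 forces $\ell_k'<\ell_0$, so the whole segment lies in $\mathcal T\cap\mathcal D$.

In case 3, the inequality $\mathcal J_{k+1}\le\mathcal J_0$ gives $H_{k+1}\le\kappa(X+3)\le h_0$. This completes the induction and shows $N\ge X/\ell_0\ge X$.

In cases 1 and 2, apply Lemma 1 at $y=x^{(k)}-\nabla W(x^{(k)})/M'$, which lies in $\mathcal D$. Using (14),

$$\mathcal J_{k+1}-\mathcal J_k\le\frac{-\frac12\|\nabla W(x^{(k)})\|^2+\kappa\|\nabla W(x^{(k)})\|}{M'}\le\frac{\kappa^2-H_k/2}{M'}.\tag{16}$$

Hence $H_{k+1}\le(1-\frac1{2M'})H_k+2\kappa\le h_0$, which completes the induction.

We may now assume $N<X/\kappa$, since otherwise both remaining bounds hold. As $W(0)=0$ and $W\ge0$, we have $\mathcal J_0-\mathcal J_N\le\kappa(X+3)\le2\kappa X$. Summing (16) gives

$$\sum_{k<N}H_k\le C\kappa X,\qquad C:=4M'+2.$$

Call $k<N$ *good* if $|\sin x_1^{(k)}|\ge1/2$. The first coordinate of the polygonal path covers $[0,X]$ or $[-X,0]$. On at least a quarter of that interval, $|\sin t|\ge3/4$. Any step that meets this portion is good, because $\ell_k'\le1/4$. The total length $Z$ of the good steps is therefore at least $X/4$.

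For a good step, (15) and part 1 of Lemma 5 give $c_0(\ell_k')^4\le H_k+\kappa\ell_k'$. By Hölder's inequality,

$$\frac{c_0Z^4}{N^3}\le C\kappa X+\kappa Z\le(4C+1)\kappa Z.$$

This proves part 1.

In case 2, let $S$ be the surrogate at $x^{(k)}$ and let $u$ be a unit vector. Choose its sign so that $\langle\nabla S(x^{(k)}),u\rangle\le0$. By Lemma 5, some $t\in(0,\ell_0]$ satisfies

$$\tfrac12t^2u^T\nabla^2S\,u\ge\mathcal J(x^{(k)}+tu)-\mathcal J_k\ge3h_0-H_k-\kappa t\ge h_0.$$

Thus $\nabla^2S\succeq2h_0I$, so $\mathcal J_k-\mathcal J_{k+1}\ge h_0(\ell_k')^2$. Summation and the Cauchy–Schwarz inequality give $h_0X^2/N\le2\kappa X$. ∎

### 6.1 A smooth example

**Theorem 3** *For every $M>0$ there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\Delta\ge40\varepsilon$, there is an analytic function $\mathcal J:\mathbb R^2\to\mathbb R$ with*

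$$\|D^j\mathcal J\|\le1\quad\forall j\ge1,\qquad\mathcal J(0)-\inf\mathcal J\le\Delta,$$

*on which every $M$-tight MM sequence starting at $0$ needs at least $c\Delta\varepsilon^{-4/3}$ iterations to reach an ε-stationary point. If the surrogates are also quadratic, it needs at least $c\Delta\varepsilon^{-2}$.*

*Proof* Put $\kappa=24\varepsilon$ and $X=\Delta/(6\varepsilon)\ge2\pi$, and define

$$\widehat{\mathcal J}(\xi)=W(\xi)-\kappa X\sin(\xi_1/X),\qquad\mathcal J(x)=\tfrac14\widehat{\mathcal J}(x/2).$$

For $\kappa\le1$, (13) gives $\|D^j\widehat{\mathcal J}\|\le4\cdot2^j$, so $\|D^j\mathcal J\|\le1$. Also $\mathcal J(0)-\inf\mathcal J\le\kappa X/4=\Delta$.

Under this scaling, an $M$-tight sequence for $\mathcal J$ becomes a $16M$-tight sequence for $\widehat{\mathcal J}$. Proposition 3 applies to it when $\varepsilon\le\kappa_0/24$. If $\xi\in\mathcal T$ and $|\xi_1|<X$, then (14) gives

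$$\|\nabla\mathcal J(2\xi)\|\ge\tfrac18\big|\langle\nabla\widehat{\mathcal J}(\xi),e\rangle\big|\ge\frac{\kappa\cos1}{8\sqrt2}>\varepsilon.$$

So no iterate before index $N$ is ε-stationary. Parts 1 and 2 of Proposition 3 give the two bounds. ∎

Fix $M\ge3$ and $4\le p\le\infty$, and consider objectives with $\|D^j\mathcal J\|\le1$ for $2\le j\le p$. Theorems 1 and 3 show that the optimal number of $M$-tight iterations is $\Theta(\Delta\varepsilon^{-4/3})$ in the stated range, whatever the value of $p$. The quadratic bound is matched by gradient descent.

The proof of Theorem 3 uses (2) only for $\|y-x\|\le2$. It therefore also covers convex polynomial surrogates of any fixed degree whose Taylor coefficients at the current iterate are uniformly bounded.

### 6.2 Examples for the nonsmooth model

As soon as the convexity threshold is exceeded, model (1) can reproduce the valley at any scale. We write $e_1,\dots,e_4$ for the coordinate vectors of $\mathbb R^4$.

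**Proposition 4** *Let $\phi$ be as in H2), with $\mu a>1$. There is $\alpha\in(0,1]$, depending only on $\phi$ and $\mu$, with the following property. Let $W$ be defined with $n=4$ and $\beta=1/\alpha$. For all $X\ge2\pi$ and $\kappa,\sigma>0$, there are a point $\bar x$ and an instance of (1) with $A=I_4$, $\|L\|=1$ and $Le_4=0$ such that $\widehat{\mathcal J}(\xi):=\mathcal J(\bar x+\sigma\xi)/(\alpha\sigma^2)$ satisfies $\widehat{\mathcal J}(0)-\inf\widehat{\mathcal J}\le2\kappa X$ and*

$$\Big\|\zeta-\nabla W(\xi)+\frac\kappa2e_1\Big\|\le\frac\kappa8\qquad\text{whenever }\ \|\xi\|\le X+3,\ \ \zeta\in\partial\widehat{\mathcal J}(\xi).\tag{17}$$

This proof is also in the Appendix.

**Theorem 4** *Let $\phi$ be as in H2), with $\mu a>1$, and let $M>0$. There are $c,\Gamma_0>0$, depending only on $\phi$, $\mu$ and $M$, such that the following holds whenever $\Delta/\varepsilon^2\ge\Gamma_0$. There are two instances of (1) with $A=I_4$, $\|L\|=1$ and $\ker L\ne\{0\}$, each with a starting point satisfying $\mathcal J(x^{(0)})-\inf\mathcal J\le\Delta$, such that:*

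1. *on the first, every $M$-tight MM sequence needs at least $c\Delta\varepsilon^{-2}$ iterations to reach an ε-stationary point;*
2. *on the second, every MM sequence needs at least $c\sqrt\Delta/\varepsilon$ iterations.*

*The matrix $L$, including its number of rows, depends on $\Delta$ and $\varepsilon$.*

*Proof* Put $\Gamma=\Delta/\varepsilon^2$. Take the constants of Proposition 3 for $n=4$, $\beta=1/\alpha$ and tightness parameter $M/\alpha$. Below we choose $X$ and $\kappa$ with $50X/(\alpha\kappa)=\Gamma$. We then apply Proposition 4 with $\sigma=5\varepsilon/(\alpha\kappa)$ and start at $\bar x$. The initial gap is at most $2\alpha\sigma^2\kappa X=\Delta$.

By (17), $\widehat{\mathcal J}-W$ is $\kappa$-Lipschitz on $\mathcal D$. Rescaling turns $M$-tight sequences into $(M/\alpha)$-tight ones. For $\xi\in\mathcal T$ with $|\xi_1|<X$, testing (17) against the vector $e$ of (14) gives

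$$\operatorname{dist}\big(0,\partial\mathcal J(\bar x+\sigma\xi)\big)\ge\alpha\sigma\kappa\Big(\frac1{2\sqrt2}-\frac18\Big)>\varepsilon.$$

For the first instance, take $\kappa=\kappa_0$ and $X=\alpha\kappa_0\Gamma/50$, and use part 1 of Proposition 3. For the second, take $X=\sqrt{\alpha h_0\Gamma}/10$ and $\kappa=h_0/(2X)$, and use part 3. In both cases the hypotheses hold for large $\Gamma$. ∎

Take $M=\mu a$ and the first instance. CNC-MM, reweighted $\ell_1$ and every method with convex surrogates lying below theirs need at least $c\Delta\varepsilon^{-2}$ iterations. On the same instance, Theorem 2 provides loose convex surrogates that finish within $8\sqrt{\mu a\Delta}/\varepsilon+3$ iterations.

## 7 Conclusions

For objectives with bounded derivatives of orders two to four, well-chosen tight convex surrogates lower the worst-case exponent of MM from 2 to 4/3, and further smoothness does not lower it again. For the nonsmooth model of [15] beyond its convexity threshold, no tight convex surrogate lowers the exponent 2. This is compatible with the gains observed in [15], which concern particular instances. When $\ker L\not\subset\ker A$, loose surrogates attain the optimal exponent 1.

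Three questions remain open. We have not determined the optimal exponent for objectives with only a Lipschitz gradient and Hessian. Our nonsmooth examples use a general matrix $L$, so finite difference operators may allow better bounds. Finally, we do not know whether the loose surrogates of Theorem 2 can be constructed cheaply enough to reduce total work.

## Appendix

**Proof of Lemma 5.** For a unit vector $u$, put $\omega(t)=w(x+tu)$. Suppose $\omega(0)=\omega'(0)=0$. Then $u_i=0$ for $i\ge3$, $2\sin x_2=\sin x_1$, and $2u_2\cos x_2=u_1\cos x_1$. Since $2|\cos x_2|\ge\sqrt3$, we get $u_2^2\le u_1^2/3$, and in particular $u_1\ne0$. The first component of $\omega''(0)$ equals

$$u_1^2\sin x_1-2u_2^2\sin x_2=(u_1^2-u_2^2)\sin x_1,$$

which is nonzero whenever $\sin x_1\ne0$.

By periodicity and compactness, $\|\omega(0)\|+\|\omega'(0)\|+\|\omega''(0)\|$ has a positive lower bound over all unit $u$ and all $x\in\mathcal T$ with $|\sin x_1|\ge1/2$. Let $\ell\le1$, rescale $[0,\ell]$ to $[0,1]$, and use the equivalence of norms on quadratic polynomials. It follows that the second-order Taylor polynomial of $\omega$ has norm at least $c'\ell^2$ somewhere on $[0,\ell]$, with $c'>0$ uniform. The Taylor remainder is at most $\ell^3/2$. Part 1 follows for small enough $\ell_0$.

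If $w$ vanished on a segment, it would vanish on the whole line by analyticity. By the first paragraph, that line has $u_1\ne0$. It therefore contains a point with $\sin x_1=1$, where $\omega''\ne0$, a contradiction. So the maximum of $W$ on a segment of length $\ell_0$ is positive. Periodicity and compactness give part 2. ∎

**Proof of Proposition 4.** Since $\mu a>1$, there are $t_0>\delta>0$ and $\alpha\in(0,1]$ such that

$$\chi(t):=\tfrac12t^2+\mu\phi(t_0+t)\quad\text{satisfies}\quad\chi''\le-6\alpha\ \text{ on }[-\delta,\delta].$$

For a positive integer $j$, repeat each row of $L$ exactly $j^2$ times, divide the rows by $j$, and multiply $b$ by $j$. This preserves $\|L\|$ and $\ker L$, and it replaces $\mathcal J(x)$ by $j^2\mathcal J(x/j)$. It thus replaces $\sigma$ by $j\sigma$. We may therefore assume $\varrho:=\sigma(X+4)\le\delta$.

*Decomposing the target.* Put $U(y)=\alpha\sigma^2W(y/\sigma)-\alpha\sigma\kappa y_1/2$ and $\Sigma=\{y\in\mathbb R^4:|y_1|,|y_2|\le\varrho\}$. By (13), up to a constant,

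$$U(y)=\chi(y_1)+\chi(y_2)+\tfrac12(y_3^2+y_4^2)+\psi_1(y_1)+\psi_2(y_2)+\psi_+(y_1+y_2)+\psi_-(y_1-y_2),$$

where

$$\begin{aligned}\psi_1(t)&=-\tfrac14\alpha\sigma^2\cos(2t/\sigma)-\tfrac12\alpha\sigma\kappa t-\alpha t^2-\chi(t),\\\psi_2(t)&=-\alpha\sigma^2\cos(2t/\sigma)-\alpha t^2-\chi(t),\\\psi_\pm(t)&=\pm\alpha\sigma^2\cos(t/\sigma)+\tfrac12\alpha t^2.\end{aligned}$$

The functions $\psi_1$ and $\psi_2$ are $C^2$ and convex on $[-\varrho,\varrho]$, and $\psi_\pm$ are smooth and convex on $\mathbb R$.

*Approximation by absolute values.* On a compact interval, a $C^2$ convex function is approximated in the Lipschitz seminorm by its piecewise linear interpolants. Each interpolant is an affine function plus a nonnegative combination of terms $|t-t_i|$. Absorbing the linear parts in the quadratic term, we obtain

$$\mathcal J_\infty(y)=\tfrac12\|y-b_0\|^2+\mu\phi(t_0+y_1)+\mu\phi(t_0+y_2)+\sum_ic_i|\langle k_i,y\rangle-t_i|$$

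such that $\mathcal J_\infty-U$ is $(\alpha\sigma\kappa/16)$-Lipschitz on $\Sigma$. The sum is finite, $c_i>0$, and $b_0,k_i\in\operatorname{span}\{e_1,e_2\}$.

Include in the sum a large multiple of $|y_j-\varrho|+|y_j+\varrho|$ for $j=1,2$. These terms are constant on $\Sigma$ and grow linearly with the distance from it. The other terms are a convex quadratic and globally Lipschitz functions. For a large enough multiple, projection onto $\Sigma$ therefore does not increase $\mathcal J_\infty$. The minimum is then attained in $\Sigma$, with $y_3=y_4=0$. Since $U(0)=0$ and $U\ge-\alpha\sigma\kappa\varrho/2$ on $\Sigma$,

$$\mathcal J_\infty(0)-\min\mathcal J_\infty\le\Big(\frac12+\frac{\sqrt2}{16}\Big)\alpha\sigma\kappa\varrho<2\alpha\sigma^2\kappa X.\tag{18}$$

*Realization in the model.* For a positive integer $m$, put $\bar x_m=(t_0,t_0,m,0)$ and $b=\bar x_m+b_0$. The numbers $s_i=t_i+\langle k_i,\bar x_m\rangle$ do not depend on $m$. Let $L_m$ have the rows $e_1$ and $e_2$, together with $m$ copies, for each $i$, of

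$$\frac{c_i}{\mu m}\Big(k_i-\frac{s_i}me_3\Big).$$

At $\bar x_m+y$, this row takes the value $\frac{c_i}{\mu m}(\langle k_i,y\rangle-t_i-s_iy_3/m)$. Also $1\le\|L_m\|^2\le1+O(1/m)$ and $L_me_4=0$.

Let $f_m(y)$ be the functional (1), with $A=I_4$ and $L=L_m/\|L_m\|$, evaluated at $\bar x_m+y$. Since $\big|\phi(t)-|t|\big|\le at^2/2$, we have $f_m\to\mathcal J_\infty$ uniformly on bounded sets. All these functions are at least $\frac12\|y-b_0\|^2$, so their minima converge as well. By (18), the required gap bound holds for large $m$.

The functions $f_m+\frac{\mu a}2\|\cdot\|^2$ are finite and convex. By [21, Theorem 24.5], if $y_m\to y$ and $\zeta_m\in\partial f_m(y_m)$, then $\operatorname{dist}(\zeta_m,\partial\mathcal J_\infty(y))\to0$. The ball $\|y\|\le\sigma(X+3)$ is a compact subset of the interior of $\Sigma$. There, every subgradient of $\mathcal J_\infty$ is within $\alpha\sigma\kappa/16$ of the continuous field $\nabla U$. By compactness, for large $m$ every subgradient of $f_m$ on this ball is within $\alpha\sigma\kappa/8$ of $\nabla U$. Rescaling gives (17). ∎
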